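# Which Random Satisfiability Problems Have a Continuous Spine?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when the constraint-based spine of a random Boolean constraint satisfaction problem vanishes continuously at the satisfiability threshold. We consider all problems with randomly negated variables and a sharp threshold. Let $b$, $t$ and $w$ be the mean numbers, per constraint, of binary implicates, of prime ternary implicates, and of pairs of binary implicates that share a literal.

For arity at most three, the spine is continuous if and only if $3t\le b+w$. For any arity, it is continuous if and only if neither the largest minimally unsatisfiable subformula nor an explicit branching recursion has a jump. For unate constraints of any arity with $3t\ne b+w$, it is continuous if and only if $3t<b+w$ and the formula $1/b$ gives the threshold of the problem and of all nearby problems.

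In particular, the spine of random $(2+p)$-SAT is continuous exactly for $p\le 1/4$. For $1/4<p\le 2/5$ it jumps, although linear-size resolution refutations exist with high probability at every density above the threshold. A discontinuous spine therefore does not imply exponential resolution complexity.

**MR Categories:** Primary 68Q25, Secondary 60C05, 82B27.

## 1 Introduction

Much of the interest in phase transitions of random combinatorial problems comes from the hope that the order of a transition reveals how hard the problem is. Monasson et al. [14] put this idea forward, on nonrigorous grounds, for random $(2+p)$-SAT, where a fraction $p$ of the clauses have length three and the rest have length two. Their order parameter was the backbone. Bollobás et al. [4] introduced a monotone substitute, the *spine*, and proved that it is continuous for random 2-SAT.

Istrate, Boettcher and Percus [10] extended the spine to random constraint satisfaction problems. They proved that a continuous spine yields resolution refutations of size $O(2^{\epsilon n})$ for every $\epsilon>0$. They also proved that problems without implicates of length one or two have both a discontinuous spine and exponential resolution complexity. On this evidence they proposed that the spine predicts resolution complexity, and that it jumps exactly when all minimally unsatisfiable subformulas have linear size. They asked whether continuity can be read off from the location of the threshold, and suggested the location $2/(k(k-1))$ for continuous problems of arity $k$.

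The resolution complexity of these problems has been studied in depth [1, 13, 6]. That work does not determine the spine: a short refutation needs just one small contradiction, whereas the spine records all contradictions at once. We know of no earlier general criterion for continuity when binary implicates are present.

This paper gives such criteria for Boolean problems with random negations and a sharp threshold, the setting of [10, Section 4.1].

1. For arity at most three, the spine is continuous if and only if $3t\le b+w$ (Theorem 1).

2. The spine of $(2+p)$-SAT changes order at $p=1/4$, inside the range $p\le 2/5$ where the problem is known to behave like 2-SAT [3]. Thus a jump implies neither hardness nor the absence of small unsatisfiable subformulas (Corollary 2).

3. For any arity, the spine is continuous if and only if the relative size of the *largest* minimally unsatisfiable subformula and the solution of a branching recursion both vanish continuously. In that case the threshold is $1/b$, and refutations above it have size $O(n)$ (Theorem 2).

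4. If $3t\neq b+w$, a continuous spine forces $3t<b+w$ and forces the threshold formula $1/b$ to survive small perturbations of the problem. For unate constraints, which include all mixtures of clauses, the converse holds too (Theorem 3).

The criterion in item 1 is a finite computation. Those in items 3 and 4 are structural equivalences, and we do not prove the converse in item 4 for constraints that are not unate. Our counterexample concerns the proposals of [10] and contradicts none of its numbered theorems.

Several tools have precedents. For mixtures of clauses, our recursion is that of the pure literal rule [5, 12]. Proposition 3 adapts the counting of implication chains in [1, 13]. Theorem 3 uses an autarky [11]. That a stable message-passing process nearly finishes in boundedly many rounds is a theme of [7]; Lemma 6 also has to control circular derivations.

## 2 Preliminaries

"W.h.p." means with probability tending to one as the number $n$ of variables grows. A *MUS* is a minimally unsatisfiable subformula. Cycles of a formula are cycles of its variable–constraint incidence graph.

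A *template* is a nonempty relation $R\subseteq\{0,1\}^k$, $k\ge2$, which may ignore some coordinates. We identify templates that differ by permuting or negating coordinates. An *implicate* of $R$ is a nontautological clause that holds on all of $R$. It is *prime* if no proper subclause is an implicate.

A template is *well-behaved* if it implies no literal and no relation $x_i=x_j$ or $x_i\ne x_j$ with $i\neq j$. Equivalently, it has no unit implicate and at most one binary implicate on each pair of coordinates. **All templates in our random formulas are well-behaved.**

**Definition 1.** A *model* $\nu$ gives each template a weight $\nu_R\ge0$, with total $|\nu|$. The formula $\Phi(\nu)$ contains, independently for each $R$, a Poisson$(\nu_Rn)$ number of constraints. Each applies $R$ to a uniformly random $k$-tuple of literals on distinct variables.

A *problem* is a model $P$ of total weight one that gives positive weight to some $R\neq\{0,1\}^k$. We write $\Phi_c=\Phi(cP)$ and
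$$c_s=\inf\{c:\Phi_c\text{ is w.h.p. unsatisfiable}\}.$$

Well-behavedness is exactly the condition for a sharp threshold [8, 9]. We use this theorem once, in the following form.

**(S)** *If $\nu$ has rational weights and $\liminf_n\Pr[\Phi(\nu)\text{ is satisfiable}]>0$, then $\Phi(\lambda\nu)$ is w.h.p. satisfiable for every $\lambda<1$.*

**Proposition 1.** *A connected formula with at most one cycle is satisfiable.*

*Proof.* A constraint that shares at most one variable with the rest can be removed and satisfied last. Repeating this leaves nothing or a cycle. Each constraint on the cycle imposes at most one 2-clause on its two cycle variables. Orient the cycle and use each variable to satisfy the next clause. □

Hence $c_s\ge 1/(k(k-1))$, since below this density all components w.h.p. have at most one cycle. The first moment method gives $c_s<\infty$.

**Definition 2.** A constraint $C$ is in the *spine* of $\Phi$ if there is a satisfiable $\Xi\subseteq\Phi$ with $\Xi\cup\{C\}$ unsatisfiable. Let $f(\Phi)$ be the probability that a fresh random constraint drawn from $P$ is in the spine. Let $f_{\rm lit}(\Phi)$ be the fraction of the $2n$ literals that are implied by some satisfiable subformula. Put
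$$\sigma(c)=\limsup_n \mathbb E f(\Phi_c),\qquad \mu(c)=\limsup_n\frac1n\mathbb E\max\{|H|:H\text{ is a MUS of }\Phi_c\},$$
where $|H|$ counts constraints and $\max\emptyset=0$. The spine is *continuous* if $\sigma(c)\to0$ as $c\downarrow c_s$.

Here $f$ is the constraint-based spine fraction of [10], and $f_{\rm lit}$ is the parameter of [4]. Our notion of continuity is the version in expectation of [10, Definition 5]. By monotonicity, it does not matter whether the number of constraints is Poisson or fixed.

The variable-based spine of [10] is unsuitable here when $k\ge3$. Once a satisfiable subformula forces two literals, they can falsify a binary implicate of a new constraint whatever its other variables are. All variables of the formula then enter that spine.

We use the Mecke formula for Poisson processes: expected counts of subformulas can be computed by adding a candidate subformula to an independent copy of $\Phi(\nu)$. A constraint $C$ is in the spine of $\Phi$ exactly when it lies in a MUS of $\Phi\cup\{C\}$. Therefore
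$$cn\,\mathbb E f(\Phi_c)=\mathbb E\,\#\{C\in\Phi_c: C\text{ lies in some MUS}\}.\tag{1}$$

**Definition 3.** Let $b(R)$ and $t(R)$ count the prime implicates of $R$ of lengths two and three. Let $w(R)$ count the unordered pairs of binary implicates that share a literal. Put $b(\nu)=\sum_R\nu_Rb(R)$, and define $t(\nu)$ and $w(\nu)$ likewise. Plain $b,t,w$ refer to $P$, and $1/0=\infty$.

## 3 How to estimate the spine on a tree

Consider the following random tree. Below each variable hang Poisson$(k\nu_R)$ constraints with template $R$. The variable occupies a uniformly random position, the other variables are new, and all signs are random. The mean number of child variables is $d=k(k-1)|\nu|$.

We use three standard facts about $\Phi(\nu)$. The frequencies of neighborhoods of fixed depth converge in probability to those given by the tree. The sizes of these neighborhoods have bounded moments. The expected number of connected subformulas of fixed size that contain a cycle is $O(1)$.

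Make each variable a *seed* independently with probability $h$.

**Definition 4.** Both literals of a seed are *marked*. A constraint marks a literal $\ell$ of its parent variable if it has a prime implicate containing $\ell$ in which every other literal has a marked negation. The *state* of a variable is its set of marked literals.

Cut the tree at depth $j$ and propagate marks upward. The state of the root increases with $j$. Let $\pi$ be its limiting law, and let $s(\nu,h)$ be the limiting probability that a given root literal is marked. Put
$$s(c)=\lim_{h\downarrow0}s(cP,h).$$
Alternatively, take $\nu=cP$ and $h=0$, and mark all literals at depth $j$. The probability that a root literal is marked now decreases with $j$, to a limit $\bar s(c)$.

Suppose the children have independent, identically distributed, sign-symmetric states. Let $x$ be the probability that a given literal of a child is marked, and $y$ the probability that both are. The number of constraints that mark a given literal of the parent is Poisson, with some mean $g$. That literal is therefore marked with probability
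$$1-(1-h)e^{-g}.\tag{2}$$

For each of the $2k$ literals $\ell$ of a template, let $a_\ell$ count the binary implicates containing $\ell$. With $I$ ranging over prime implicates, define the increasing function
$$G_\nu(x)=\frac12\sum_R\nu_R\sum_\ell\Big(1-(1-x)^{a_\ell}+\sum_{I\ni\ell,\ |I|\ge3}x^{|I|-1}\Big).$$

**Lemma 1.** *Uniformly for bounded $|\nu|$, we have $G_\nu(x)-O(x^3+y^2)\le g\le G_\nu(x)$ and*
$$G_\nu(x)=b(\nu)x+\tfrac12\big(3t(\nu)-w(\nu)\big)x^2+O(x^3).\tag{3}$$
*For $k\le3$ the error term in (3) is zero.*

*Proof.* The binary implicates containing $\ell$ use distinct other variables. So one of them marks $\ell$ with probability $1-(1-x)^{a_\ell}$. A union bound over the longer implicates gives $g\le G_\nu(x)$.

For the lower bound, discard the implicates of length at least four, at a cost of $O(x^3)$. A binary and a prime ternary implicate containing $\ell$ have no other variable in common, since otherwise subsumption or resolution would contradict primality. Two prime ternary implicates containing $\ell$ either involve at least three other variables, or involve the same two with both signs reversed. Each overlap in the union bound thus has probability $O(x^3)$ or $y^2$.

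Finally, (3) follows from $\sum_\ell a_\ell=2b(R)$ and $\sum_\ell\binom{a_\ell}2=w(R)$. □

**Lemma 2.** *Let $b>0$. For $c>1/b$ we have $0<s(c)\le\bar s(c)$. Uniformly for bounded $c$, both $x=s(c)$ and $x=\bar s(c)$ satisfy*
$$bc-1=\tfrac12\big(1-c(3t-w)\big)x+O(x^2).\tag{4}$$
*As $c\downarrow1/b$, the limit of $s(c)$ is zero if $3t<b+w$, and positive if $3t>b+w$.*

*Proof.* For $h>0$, the number $x=s(cP,h)>0$ satisfies $-\ln(1-x)\ge g\ge bcx-O(x^2)$. It is therefore bounded below independently of $h$.

The state laws that define $s(c)$ and $\bar s(c)$ are fixed points of the recursion with $h=0$, and the second is the greatest one. Without seeds, marking both literals of a variable requires two children with nonempty states, by well-behavedness. So $y=O(x^2)$ at either fixed point. Now (4) follows from $-\ln(1-x)=g$ and Lemma 1.

If $3t>b+w$, the right side of (4) is negative for small $x>0$ and $c$ near $1/b$. So $s(c)$ stays bounded away from zero.

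If $3t<b+w$, then $1-\exp(-G_{P/b}(x))<x$ for every small $x>0$. For fixed $x$ this persists as $1-(1-h)\exp(-G_\nu(x))<x$ when $\nu$ is near $P/b$ and $h$ is small. Induction on the depth gives $s(\nu,h)\le x$. □

We now define the same process on a finite formula with seeds.

**Definition 5.** A *pair* $(C,\ell)$ consists of a constraint and a literal on one of its variables. Let $T$ be a set of pairs. A literal $\ell$ is *$T$-available to $C$* if its variable is a seed, or if $(C',\ell)\in T$ for some $C'\ne C$.

Let $F(T)$ consist of the pairs $(C,\ell)$ such that $C$ has a prime implicate containing $\ell$ in which the negation of every other literal is $T$-available to $C$. Call $T$ *self-supporting* if $T\subseteq F(T)$. Put $M_0=\emptyset$, $M_{j+1}=F(M_j)$ and $M_\infty=\bigcup_jM_j$.

The next lemma also allows unit clauses as constraints.

**Lemma 3.** *Every minimally unsatisfiable formula $H$ has a set $T$ that is self-supporting without seeds and contains a pair on every constraint. Moreover, for each $(C,\ell)\in T$ there is $(C',\bar\ell)\in T$ with $C'\ne C$.*

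*Proof.* For each $C\in H$ choose a set $\Lambda_C$ of literals, and keep the prime implicates of $C$ contained in $\Lambda_C$. Do this so that the kept clauses are unsatisfiable and $\sum_C|\Lambda_C|$ is minimal. Each $\Lambda_C$ is nonempty, and each of its literals lies in a kept clause of $C$.

Suppose that $\ell\in\Lambda_C$ but $\bar\ell\notin\Lambda_{C'}$ for all $C'\ne C$. After deleting $\ell$ from $\Lambda_C$, the remaining clauses have a solution $\tau$. It violates a kept clause $\ell\vee A$ of $C$. After flipping $\ell$ to true, some kept clause must still be violated, necessarily a clause $\bar\ell\vee B$ of $C$. Then $A\vee B$ is an implicate of $C$, contained in $\Lambda_C\setminus\{\ell\}$ and false under $\tau$. It contains a prime implicate, which contradicts the choice of $\tau$.

Hence $T=\{(C,\ell):\ell\in\Lambda_C\}$ has the required properties. □

Seeds are artificial, but above density $1/b$ the formula can supply them itself.

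**Lemma 4.** *Let $c>1/b$ and $0<c'<c$, and let $\epsilon>0$ be small enough.*

*(i) W.h.p. the binary implicates of at most $\epsilon n$ constraints of $\Phi_c$ are contradictory.*

*(ii) For some $h>0$, w.h.p. one can find a set $V'$ of $\lfloor(1-\epsilon)n\rfloor$ variables, a subformula $\Phi'$ on $V'$, and a set $U\subseteq V'$ with two properties:*

- *Given $V'$, the formula $\Phi'$ is distributed as $\Phi_{c'}$ on $V'$, and $U$ is an independent set of seeds of rate $h$.*
- *For every assignment $\alpha$ to a subset of $U$, there is a subformula $\Gamma_\alpha\subseteq\Phi_c$ whose solutions, restricted to $V'$, are exactly the extensions of $\alpha$.*

*Proof.* Split $\Phi_c$ into independent formulas $\Phi^1,\Phi^2,\Phi^3$ of positive densities, the first of density $c_1>\max(c',1/b)$.

To *grow a tree* from a literal, keep a queue of literals. To process $\ell$, reveal one at a time, up to a large constant number, the constraints of $\Phi^1$ that contain its variable and otherwise only unused variables. Declare their variables used. Queue every $\ell'$ for which $\bar\ell\vee\ell'$ is one of their implicates.

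While at most $\epsilon n$ variables are used, the number queued dominates a fixed bounded random variable of mean greater than one, since $c_1b>1$. The queue length thus dominates a random walk with positive drift. It stays positive with probability bounded away from zero, and it empties after more than $n^{2/3}$ steps with probability $\exp(-\Omega(n^{2/3}))$.

Pick an unused variable $v$ and reveal its constraints in the same way. With probability bounded below, two different ones have implicates $\bar v\vee\ell'$ and $v\vee\ell''$, and the trees grown from $\ell'$ and $\ell''$ both survive for $n^{2/3}$ steps. W.h.p. one of $\log n$ such attempts succeeds, and together they use $o(n)$ variables. Continue the tree of $\ell'$ for $\delta n$ steps, with $\delta>0$ so small that at most $\epsilon n/2$ variables are used in total. This also succeeds w.h.p.

Consider the constraints of $\Phi^2$ that have a binary implicate falsified by two literals of the tree of $\ell''$, and otherwise only unused variables. Their number is Poisson with mean $\Omega(n^{1/3})$, so w.h.p. one exists. Let $\Gamma$ consist of it, the two trees, and the two constraints at $v$. By Proposition 1, $\Gamma$ is satisfiable. Its binary implicates force $v$, and hence force $\delta n$ literals. W.h.p. two of these falsify a binary implicate in $\Phi^3$. This proves (i).

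Choose $V'$ among the unused variables. The part of $\Phi^1$ inside $V'$ is unexamined and has density above $c'$, so we can thin it to obtain $\Phi'$.

A nontrivial template has a satisfying and a falsifying tuple that differ in one coordinate. Hence, for each $z\in V'$, with probability bounded below $\Phi^3$ contains two constraints that reduce to $z$ and to $\bar z$, all their other variables being forced by $\Gamma$. These events are independent for different $z$. Thin them to a common probability $h$ to obtain $U$. Form $\Gamma_\alpha$ by adding the appropriate constraints to $\Gamma$. □

Part (i) shows that $c_s\le1/b$. It also gives resolution refutations of size $O(n)$ for $c>1/b$. Indeed, each implicate is derivable from its constraint in $O(1)$ steps, and an unsatisfiable 2-CNF formula has a refutation of linear size.

**Proposition 2.** *For every $c$, w.h.p.*
$$f_{\rm lit}(\Phi_c)\le\bar s(c)+o(1),\qquad f(\Phi_c)\le2k\bar s(c)+o(1).$$
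*If $c>1/b$ and $c'<c$, then w.h.p.*
$$f_{\rm lit}(\Phi_c)\ge s(c')-o(1),\qquad f(\Phi_c)\ge\beta s(c')^2-o(1),$$
*where $\beta>0$ is the probability under $P$ that a template has a binary implicate.*

*Proof.* If a satisfiable subformula implies $\ell$, add the unit clause $C=\bar\ell$. If a constraint $C$ is in the spine, add $C$. In either case $C$ lies in a MUS. Lemma 3 gives a pair $(C',\ell')\in T$ with $C'\ne C$ and $\ell'$ on a variable of $C$. In the first case $\ell'=\ell$.

For all but an $o(1)$ fraction of the choices of $C$, the depth-$j$ neighborhoods of its variables in $\Phi_c$ are disjoint trees. Unfolding $T\subseteq F(T)$ then shows that $\ell'$ is marked when all literals at depth $j$ are marked. Letting $j\to\infty$ gives the upper bounds.

For the lower bounds, use $\Phi'$ and $U$ from Lemma 4. A literal that is marked within a tree neighborhood of depth $j$ is forced by a subtree, together with an assignment $\alpha$ to some seeds. This subtree is satisfiable with $\alpha$: by primality, each of its constraints has a solution that falsifies all the other literals of the implicate used. Adding $\Gamma_\alpha$ gives a satisfiable subformula that forces the literal.

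Two marked literals with disjoint neighborhoods can be forced together, and so can falsify a binary implicate of a fresh constraint. Now use $s(c'P,h)\ge s(c')$, let $j\to\infty$, and let $\epsilon\to0$. □

## 4 Spine continuity and resolution complexity in arity three

We first show that a continuous spine fixes the threshold, for every arity. This needs a count of sparse subformulas.

Let $H$ be connected with at least two constraints, one of which may be *distinguished*. A variable is *shared* if it lies in at least two constraints of $H$, and *private* otherwise. In the incidence graph of constraints and shared variables, call a vertex a *node* if it is distinguished or has degree other than two. Assume there is a node.

Suppressing the other vertices gives a multigraph, the *skeleton*. Each of its $a$ edges carries a *chain* $v_0,C_1,v_1,\dots,C_j,v_j$ of $j\ge0$ suppressed constraints. The number of edges minus the number of nodes is the *excess*
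$$\chi=(k-1)|H|-|\mathrm{Var}(H)|\ge-1.$$
A *leaf* is an undistinguished constraint of degree one. If there are $q$ leaves, counting degrees gives
$$a\le3\chi+2q+2,\qquad a\le k|H|.\tag{5}$$

**Lemma 5.** *There is a constant $A_0=A_0(\nu)$ with the following property. For any function $\psi\ge0$, give $H$ the weight $\prod\psi(j)$, taken over the lengths of its chains. The expected total weight of all $H\subseteq\Phi(\nu)$ with $|H|\le n$ and given $a,\chi$ is at most*
$$\Big(A_0\sum_{j\ge0}d^j\psi(j)\Big)^a(a/n)^\chi.$$

*Proof.* There are $N=a-\chi\le2a$ nodes. Number them, choose the kind of each (variable, constraint or distinguished constraint), and choose the edges. Dividing by the $N!$ numberings gives a factor of at most
$$\frac{3^N}{N!}\binom{N^2+a}{a}\le e^{O(a)}a^\chi.$$

Next choose the chain lengths and the variables. Each variable has at most $n$ choices, and the $k-2$ private variables of a chain constraint are unordered. The intensity of constraints on a given $k$-set is $(1+O(1/n))|\nu|k!\,n^{1-k}$. The powers of $n$ multiply to $n^{-\chi}$. Each chain constraint contributes $|\nu|k!/(k-2)!=d$, and each node contributes a constant. □

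**Proposition 3.** *If $b(\nu)<1$, there is $\gamma>0$ such that w.h.p. every subformula of $\Phi(\nu)$ with at most $\gamma n$ constraints is satisfiable.*

*Proof.* A MUS is connected and has no leaves. It has $\chi\ge1$ by Proposition 1. By Lemma 3, every chain constraint has a binary implicate on its two shared variables, and consecutive implicates have opposite signs at their common variable.

A constraint has an implicate on a given pair of its variables with probability $2b(\nu)/d$. So a chain of length $j$ qualifies with probability at most $\psi(j)=2(b(\nu)/d)^j$. By Lemma 5 and (5), the expected number of such MUSes is at most
$$\sum_{\chi\ge1}\ \sum_{a\le\min(3\chi+2,\,k\gamma n)}A^a(a/n)^\chi$$
for a constant $A\ge1$. If $A^3k\gamma\le1/2$, this tends to zero by dominated convergence. □

**Corollary 1.** *Suppose $\mu(c)\to0$ as $c\downarrow c_s$; by (1), this holds when the spine is continuous. Then $b>0$, $c_s=1/b$, and $\Phi_c$ is w.h.p. satisfiable for every $c<1/b$.*

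*Proof.* If $c_s<c_1<1/b$, Proposition 3 at density $c_1$ bounds $\mu$ away from zero on $(c_s,c_1]$. Hence $c_s=1/b$. For $c<c_s$, Proposition 3 and monotonicity give $\limsup_n\Pr[\Phi_c\text{ is unsatisfiable}]\le\mu(c')/\gamma$ for every $c'>c_s$. Let $c'\downarrow c_s$. □

**Theorem 1.** *A problem of arity at most three has a continuous spine if and only if*
$$3t\le b+w.$$
*If the inequality is strict, then for every $\theta>0$ and all $c>1/b$ close enough to $1/b$, w.h.p. $f_{\rm lit}(\Phi_c)$ is within a factor $1\pm\theta$ of*
$$\frac{2b\,(bc-1)}{b+w-3t}.$$

*Proof.* Suppose $3t\le b+w$. Then $b>0$, since otherwise no template would have an implicate. For $c=(1+\delta)/b$ and $x=\bar s(c)$, Lemma 1 gives
$$x+\frac{x^2}2+\frac{x^3}3\le-\ln(1-x)\le(1+\delta)\Big(x+\frac{x^2}2\Big).$$
So $x^2\le5\delta$. Proposition 2 and $c_s\le1/b$ give continuity. The asymptotic formula follows from Proposition 2 and (4).

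Conversely, suppose the spine is continuous. Then $c_s=1/b<\infty$ by Corollary 1. Proposition 2 gives $s(c)\to0$ as $c\downarrow1/b$, and Lemma 2 gives $3t\le b+w$. □

Some examples follow. The first two agree with [4, 2]. The third shows that a continuous spine need not have its threshold at $2/(k(k-1))$.

| Template | $(b,t,w)$ | Spine |
|---|---|---|
| $x_1\vee x_2$ | $(1,0,0)$ | continuous, threshold $1$ |
| 1-in-3 | $(3,1,3)$ | continuous, threshold $1/3$ |
| $(x_1\vee x_2)\wedge(x_1\vee x_3)$ | $(2,0,1)$ | continuous, threshold $1/2$ |
| $(x_1\vee x_2)\wedge(\bar x_1\vee\bar x_2\vee x_3)$ | $(1,1,0)$ | discontinuous |

**Corollary 2.** *Let $0\le p<1$. The spine of random $(2+p)$-SAT is continuous if and only if $p\le1/4$. For $c>1/(1-p)$, the fraction $f_{\rm lit}(\Phi_c)$ converges in probability to the unique root in $(0,1)$ of*
$$-\ln(1-x)=c(1-p)x+\tfrac32cp\,x^2.$$
*For $1/4<p\le2/5$ there is $\eta>0$ such that, at every fixed density above the threshold, w.h.p. both $f$ and $f_{\rm lit}$ exceed $\eta$, while the formula has a resolution refutation of size $O(n)$ and a MUS of size $o(n)$.*

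*Proof.* Here $(b,t,w)=(1-p,p,0)$ and $g=G_{cP}(x)$. The function $-\ln(1-x)/x$ is convex, starts at $1$, and tends to infinity. So the root is unique and continuous in $c$, and it equals both $s(c)$ and $\bar s(c)$. Proposition 2 gives the convergence.

Achlioptas et al. [3] proved that the threshold is $1/(1-p)$ for $p\le2/5$. The last assertion now follows from Lemma 2, Proposition 2 and Lemma 4(i). □

At $p=2/5$, more than 68% of all literals are in the spine at every density above the threshold $5/3$. Yet a 2-SAT algorithm refutes these formulas in linear time.

## 5 Beyond arity three

For larger arity, the two bounds in Proposition 2 can be far apart. Take a mixture of 80% 2-clauses and 20% $k$-clauses, with $k$ large. Then $t=w=0$, so $s(c)$ vanishes continuously. But $g=x+\frac k8x^{k-1}$ at $c=1/b$, which gives $\bar s(1/b)\ge1-1/k$. We must therefore decide which fixed point governs the spine.

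**Theorem 2.** *A problem of any arity has a continuous spine if and only if both of the following hold:*

*(a) $\mu(c)\to0$ as $c\downarrow c_s$;*

*(b) $b>0$, and $s(c)\to0$ as $c\downarrow1/b$.*

*In that case $\Phi_c$ is w.h.p. satisfiable for $c<1/b$, and w.h.p. has a resolution refutation of size $O(n)$ for $c>1/b$.*

By Lemma 2, condition (b) holds if $3t<b+w$ and fails if $3t>b+w$. The difficulty is that many small MUSes might together cover a large part of the formula. The following lemma rules this out.

**Lemma 6.** *Fix a nonzero model $\nu$. For almost every $h\in(0,1)$ there is $\gamma>0$ with the following property. In $\Phi(\nu)$ with seeds of rate $h$, let $M^*$ be the union of $M_\infty$ and all self-supporting sets that involve at most $\gamma n$ constraints. Then*
$$\lim_{j\to\infty}\limsup_n\frac1n\mathbb E|M^*\setminus M_j|=0.$$
*In particular, by (2),*
$$\limsup_n\frac1n\mathbb E|M^*|\le-2\ln\big(1-s(\nu,h)\big).\tag{6}$$

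*Proof.* We choose constants in the order $L,\eta,r,\gamma$.

**Step 1: long chains rarely transmit marks.** A *block* is a chain $v_0,C_1,\dots,C_L,v_L$. Its *inner* variables are all its variables except $v_0$ and $v_L$. Give states to the inner variables and an *input* state to $v_0$. Propagate from left to right, adding the literals marked by $C_i$ to the state of $v_i$. The *output* is the set of literals of $v_L$ marked by $C_L$.

Call the block *sensitive* if the empty input and the full input give different outputs. Let $u_L$ be the probability of this when the constraints are random and the inner states are independent with law $\pi$.

The function $s(\nu,\cdot)$ is monotone, so it has a finite derivative at almost every $h$. Fix such an $h$. On the tree, let $\Pi$ be the set of variables whose conversion into a seed changes the limiting state of the root. Adding further seeds with probability $\epsilon$ gives
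$$2s(\nu,h+\epsilon(1-h))-2s(\nu,h)\ge\mathbb E\big[1-(1-\epsilon)^{|\Pi|}\big].$$
Dividing by $\epsilon$ and applying Fatou's lemma shows that $\mathbb E|\Pi|<\infty$.

A variable at depth $L$ lies in $\Pi$ if the block leading from it to the root is sensitive, and both ends are nonseeds with no other constraints. Hence
$$\mathbb E|\Pi|\ge(1-h)^2e^{-2k|\nu|}\sum_{L\ge1}d^Lu_L.$$
We may therefore fix $L$ with $d^Lu_L\le1/16$.

**Step 2: the surroundings of a small subformula are nearly independent.** For a subformula $H$ and $z\in\mathrm{Var}(H)$, let $S^i_z$ contain both literals of $z$ if $z$ is a seed. Otherwise let it contain the literals $\ell$ of $z$ such that $(C,\ell)\in M_i$ for some $C\notin H$. Given $r>L$, the *label* of $z$ is $S^r_z$ if $S^{r-L}_z=S^r_z$, and is $*$ otherwise. Put $\pi(*)=0$.

We claim that for every $\eta>0$ there are $r$ and $\gamma$ such that the following holds for large $n$. If any fixed $H$ with $|H|\le\gamma n$ is added to $\Phi(\nu)$, then for all $Z\subseteq\mathrm{Var}(H)$ and all labels $\alpha_z$,
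$$\Pr[\text{each }z\in Z\text{ has label }\alpha_z]\le\prod_{z\in Z}(\pi(\alpha_z)+\eta).\tag{7}$$

Let $\eta_0$ be small. Choose $r$ so that the law of the root label on the tree is within total variation distance $\eta_0$ of $\pi$. Choose $N_0$ so that the depth-$r$ tree has more than $N_0$ variables with probability at most $\eta_0$.

Declare the variables of $H$ used. From each $z\in Z$ in turn, search the constraints outside $H$ breadth first to depth $r$. Reveal them one at a time and declare their variables used. *Abort* as soon as the search exceeds $N_0$ variables, or a new constraint contains a second used variable. An aborted search meets at most $k-1$ other members of $Z$; *skip* these if their turn has not yet come. A completed search, with the seeds it finds, determines the label of $z$.

At all times $O(N_0\gamma n)$ variables are used. The unrevealed constraints form a Poisson process of at most the original intensity. At the start of the scan of a variable, the intensity is unchanged on $k$-sets consisting of that variable and unused ones. So for small $\gamma$, given the past, each search can be coupled to a search of the tree with error at most $\eta_0$. It aborts with probability at most $2\eta_0$, and completes with label $\alpha$ with probability at most $\pi(\alpha)+2\eta_0$.

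If $B\subseteq Z$ is the set of aborted or skipped variables, at least $|B|/k$ of them were aborted. Summing over $B$ and its aborted subset bounds the left side of (7) by
$$\prod_{z\in Z}\big(\pi(\alpha_z)+2\eta_0+2(2\eta_0)^{1/k}\big).$$
This proves the claim.

**Step 3: large traces are rare.** Call a block inside a chain of $H$ *active* if some inner label is $*$, or if it is sensitive in either direction with the labels as states. A *trace* is a connected subformula $H$ with $2\le|H|\le\gamma n$ and a distinguished constraint, such that:

- every leaf has a private variable labelled $*$;
- no chain contains two inactive blocks without a common constraint.

Given the hypergraph of $H$, cut each chain into blocks and a shorter remainder. Different blocks and leaves involve disjoint sets of constraints and of inner or private variables. Their bounds from (7) therefore multiply. A leaf contributes at most $k\eta$. For small $\eta$, an active block contributes at most
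$$2u_L+O_L(\eta)\le d^{-L}/4.$$
A chain of length $j$ thus contributes $O((j+1)d^{-j}4^{-j/L})$.

Put $\theta=2^{1/L}$. Lemma 5 and (5) give
$$\mathbb E\sum_{\text{traces }H}\theta^{|H|}\le\sum_{\chi\ge-1}\ \sum_{q\ge0}\ \sum_{1\le a\le\min(3\chi+2q+2,\,k\gamma n)}A^a(a/n)^\chi(k\eta)^q,$$
where $A\ge1$ does not depend on $\eta,r,\gamma$. Choose $\eta$ with $A^2k\eta\le1/2$. Then choose $r$ and $\gamma$ as in Step 2, with $A^3k\gamma\le1/2$. The terms with $\chi=-1$ sum to $O(n)$, and the others to $O(1)$. Hence
$$\mathbb E\,\#\{\text{traces with at least }j\text{ constraints}\}=O(n\theta^{-j}).\tag{8}$$

**Step 4: late pairs produce traces.** Let $T$ be self-supporting. For each $(C,\ell)\in T\setminus M_r$, choose an implicate that witnesses $(C,\ell)\in F(T)$. For each required literal that is not $M_r$-available to $C$, choose a pair of $T$ that makes it available. This pair also lies outside $M_r$. Call it a *parent* of $(C,\ell)$, and call $(C,\ell)$ its *child*.

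Fix $p\in T\setminus M_r$. Let $H$ consist of the constraints of $p$ and of its ancestors, with the constraint of $p$ distinguished. We show that $H$ is a trace if $2\le|H|\le\gamma n$. Below we consider only $p$ and its ancestors. Every such pair on an undistinguished constraint has a child, so its literal is on a shared variable.

A pair on a leaf has no parents, as these would need a second shared variable. It therefore lies in $F(M_r)\setminus F(M_{r-1})$. So some private variable of the leaf is labelled $*$.

Now take a chain $v_0,C_1,\dots,C_j,v_j$. A pair on $C_i$ *points right* if its literal is on $v_i$, and *points left* otherwise. For $i<j$, a right-pointing pair on $C_i$ has a right-pointing child on $C_{i+1}$. The symmetric statement holds for left-pointing pairs. The chain thus splits into two parts, possibly empty. A sequence of successive children runs leftward through the first part, and another runs rightward through the second.

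Consider a block inside one part, with no inner label $*$, directed along the sequence. With the full input, propagation marks each literal of the sequence, including the last. With the empty input, everything marked by the $i$-th constraint of the block gives a pair in $M_{r-L+i}$. The last pair of the sequence in the block is not in $M_r$, so its literal is then not in the output. The block is therefore sensitive. Every inactive block straddles the split, and $H$ is a trace.

Finally, fix $j\ge2$. A sequence of successive parents follows a nonbacktracking walk. So if $H$ is a tree with $|H|\le j$, then $p\in M_{r+j}$. The expected number of pairs for which some such $H$ has a cycle and $|H|\le j$ is $O_j(1)$. By (8), the expected number for which some such $H$ has $j<|H|\le\gamma n$ is $O(n\theta^{-j})$. This handles all self-supporting sets on at most $\gamma n$ constraints simultaneously.

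For $T=M_\infty$, choose parents that enter the sequence $M_i$ before their children. Suppose some pair has $|H|>\gamma n$. The earliest such pair has a parent whose own subformula $H$ has between $(\gamma n-1)/k$ and $\gamma n$ constraints. By (8) this has exponentially small probability. Otherwise the preceding paragraph applies. □

*Proof of Theorem 2.* Suppose the spine is continuous. Then (a) follows from (1), and (b) follows from Corollary 1 and Proposition 2. The last sentence of the theorem follows from Corollary 1 and Lemma 4(i).

Conversely, assume (a) and (b), and let $0<\epsilon<1$. Choose $c_1>1/b$ and $h$ so that $s(c_1P,h)\le\epsilon$ and Lemma 6 applies, with constant $\gamma$. For $c_s<c\le c_1$, couple $\Phi_c\subseteq\Phi_{c_1}$. By Lemma 3, every constraint in a MUS of size at most $\gamma n$ carries a pair of $M^*$. A larger MUS exists in $\Phi_c$ with probability at most $\mu(c)/\gamma+o(1)$. By (1) and (6),
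$$\sigma(c)\le-\frac2c\ln(1-\epsilon)+\frac{\mu(c)}\gamma.$$
Let $c\downarrow c_s$, and then let $\epsilon\to0$. □

### 5.1 Threshold location and continuous spines

We now replace condition (a) by a statement that mentions only satisfiability.

**Definition 6.** A problem with $b>0$ is *stable* if, for some $\zeta>0$, the formula $\Phi(\nu)$ is w.h.p. satisfiable whenever $b(\nu)<1$ and $|\nu_R-P_R/b|\le\zeta$ for all well-behaved $k$-ary templates $R$.

Equivalently, every problem $P'$ near $P$ has its threshold at $1/b(P')$. A template is *unate* if negating some coordinates makes it monotone increasing. Clauses and the constraints "at least $j$ of $k$" are unate.

**Theorem 3.** *Let $P$ be a problem of any arity with $3t\ne b+w$.*

1. *If the spine is continuous, then $3t<b+w$ and $P$ is stable.*
2. *If all templates of $P$ are unate, the converse holds.*

*Proof of 1.* Theorem 2 and Lemma 2 give $c_s=1/b$ and $3t<b+w$. Put $\nu^*=P/b$. By (3), there is $x_0\in(0,1)$ such that all $\nu$ near $\nu^*$ satisfy
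$$G_\nu(x)\le b(\nu)x+x^2/2\qquad(0\le x\le x_0).\tag{9}$$

Obtain $\nu^+$ by adding a small positive weight to every template in $\nu^*$. As in Lemma 2, we can choose this weight and $h$ so that $s(\nu^+,h)\le x_0$ and Lemma 6 applies to $(\nu^+,h)$, with constant $\gamma$. Let $\nu\le\nu^+$ be close to $\nu^*$, with $b(\nu)<1$. The important point is that $\gamma$ does not depend on $\nu$.

*Small MUSes.* Couple $\Phi(\nu)\subseteq\Phi(\nu^+)$. Let $T$ be the union of the sets that Lemma 3 gives for the MUSes of $\Phi(\nu)$ of size at most $\gamma n$. Let $F_0$ be the operator $F$ of $\Phi(\nu)$ without seeds, ignoring pairs on other constraints. Then $T\subseteq M^*$ and $T\subseteq F_0(T)$, so $T\subseteq F_0^j(M^*)$ for every $j$.

For fixed $j$, Lemma 6 and the moment bounds on neighborhoods let us replace $M^*$ by $M_i$, with an expected error that is an arbitrarily small multiple of $n$ for large $i$. On the tree, each literal at depth $j$ is then marked with probability at most $x_0$. Consequently
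$$\limsup_n\frac1n\mathbb E|T|\le2G_\nu(x_{j-1}),\qquad\text{where } x_{i+1}=1-e^{-G_\nu(x_i)}.$$
By (9), $G_\nu(x)<-\ln(1-x)$ on $(0,x_0]$, so $x_i\to0$ and $\mathbb E|T|=o(n)$. By Proposition 3, w.h.p. every MUS of $\Phi(\nu)$ has linear size. Hence w.h.p. there is no MUS of size at most $\gamma n$.

*Large MUSes.* By continuity, choose $c>1/b$ with $c\sigma(c)\le\gamma/8$. Apply Lemma 4 with $c'=1/b$. This gives $\Phi'$ and $U$ on $n'\ge n/2$ variables.

If $\nu$ is close enough to $\nu^*$, we can realize $\Phi(\nu)$ on $V'$ as a subformula of $\Phi'\cup E$, where $E$ is a random formula of very small density, independent of $\Phi'$. W.h.p. $|E|\le\gamma n'/2$. Given their sizes, $\mathrm{Var}(E)$ and $U$ are uniformly random sets, and w.h.p. $U$ is the larger. So we may couple them, independently of $\Phi'$, so that w.h.p. $\mathrm{Var}(E)\subseteq U$.

Let $H$ be a MUS of $\Phi(\nu)$ and let $C\in H\cap\Phi'$. Take a solution of $H\setminus\{C\}$, and let $\alpha$ be its restriction to $U$. Then
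$$\big((H\cap\Phi')\setminus\{C\}\big)\cup\Gamma_\alpha$$
is a satisfiable subformula of $\Phi_c$ that implies $H\setminus\{C\}$. So $C$ lies in a MUS of $\Phi_c$.

If $|H|>\gamma n'$, at least $\gamma n/4$ constraints of $\Phi_c$ therefore lie in MUSes. By (1) and Markov's inequality, this has probability at most $1/2+o(1)$.

Thus $\Phi(\nu)$ is satisfiable with probability at least $1/2-o(1)$ for all $\nu$ near $\nu^*$ with $b(\nu)<1$. Applying (S) to a slightly larger rational model gives stability. □

*Proof of 2.* We may take all templates of $P$ to be monotone increasing. Choose $c$ slightly above $1/b$ and a small $h$ for which Lemma 6 applies to $cP$. By Lemma 2, $s=s(cP,h)$ can be made arbitrarily small.

Call a literal *marked* if its variable is a seed or it occurs in a pair of $M_\infty$. A monotone constraint can mark only the literals to which it is applied. So the negation of such a literal is available to it exactly when that negation is marked. Call a variable *free*, *single* or *double* according as it has zero, one or two marked literals. Call a prime implicate of a constraint *internal* if all its variables are double.

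*The residual formula.* Delete the internal implicates. In the others, replace each literal whose negation is marked by false, and each remaining literal on a nonfree variable by true. The literals replaced by true are marked literals of single variables.

Every surviving clause has at least two literals on free variables. If it had exactly one, that literal would be marked. If it had none, all literals of the implicate would be marked along with their negations, making it internal. Each constraint thus becomes a well-behaved monotone constraint on free variables. Call the resulting formula $\Psi$.

Suppose $\Psi$ has a solution, and extend it by making the marked literal of each single variable true. This satisfies all noninternal implicates, whatever values the double variables take. A subformula of $\Phi_c$ is then satisfiable exactly when its internal implicates are. Every constraint in a MUS therefore has an internal implicate, and so carries a pair of $M_\infty$. If $\Psi$ is w.h.p. satisfiable, (1) and (6) give
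$$c\sigma(c)\le-2\ln(1-s),$$
which proves continuity. It remains to show that $\Psi$ is w.h.p. satisfiable.

*The law of $\Psi$.* Condition on the seeds, the set $V_0$ of free variables, the list of templates, and the literals in all positions outside $V_0$. Refilling the other positions with literals on $V_0$ changes no $M_j$, by induction on $j$. These positions are therefore uniformly distributed, subject to distinctness within each constraint. After padding with ignored coordinates, $\Psi$ is a uniformly random formula on $V_0$ with a given number of constraints of each template.

By Lemma 6, the frequencies of these templates can be computed on the tree, where the variables of a constraint receive independent states of law $\pi$ from outside it. By (2), $|V_0|/n$ converges in probability to
$$p_0=(1-h)e^{-2g}=\frac{(1-s)^2}{1-h}.$$
The template counts divided by $|V_0|$ converge in probability to a model $\nu'$. A constraint is altered with probability at most $2ks$, so $\nu'$ is within $O(s)$ of $cP$.

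*The residual model has $b(\nu')<1$.* For monotone templates, $g$ in (2) is a polynomial $g(x)$. It is computed by making each position false independently with probability $x$. Say that position $i$ is *pivotal* for position $j$ if the constraint marks $j$ when $i$ is false, and not otherwise. Differentiating gives
$$g'(x)=\frac c2\sum_RP_R\sum_{i\ne j}\Pr[i\text{ is pivotal for }j].$$

A residual binary implicate on positions $i,j$ requires both outside states to be empty, which has probability $p_0^2$. It also requires each of the two positions to be pivotal for the other, which depends only on the remaining positions. Dividing by the density $p_0$ of free variables gives $b(\nu')\le p_0g'(s)$.

Now $s$ is the least solution in $[0,1]$ of $x=1-(1-h)e^{-g(x)}$, and the right side exceeds $x$ on $[0,s)$. Hence $(1-s)g'(s)\le1$. Since $s>h$,
$$b(\nu')\le\frac{1-s}{1-h}<1.$$

Increase every weight of $\nu'$ slightly. The new model still has $b<1$ and lies in the neighborhood given by stability. Its formula on $V_0$ is w.h.p. satisfiable, and can be coupled to contain $\Psi$ w.h.p. □

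We can now settle the example that opened this section. Regard $(2+\frac15)$-SAT as a problem of arity $k$. Its spine is continuous by Corollary 2, so it is stable by part 1. Lengthening clauses preserves satisfiability, so the mixture of 80% 2-clauses and 20% $k$-clauses is stable too. By part 2 its spine is continuous, although $\bar s(1/b)\ge1-1/k$ for large $k$.

Stability cannot be dropped from the theorem. A mixture of 4-clauses with a sufficiently small positive proportion of 2-clauses has $3t<b+w$. But the first moment bound gives $c_s<1/b$, so its spine jumps.

## 6 Discussion

In the setting studied here, one half of the picture proposed in [10] holds in a strong form. A continuous spine implies that, at every density other than $1/b$, satisfiability is w.h.p. decided by the binary implicates alone.

The other half fails. Different literals of the spine may be forced by incompatible subformulas. When $3t>b+w$, this freedom lets an arbitrarily small density of forced variables generate a spine whose size is bounded away from zero, even though a short refutation is already present.

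Two questions remain. We do not know whether part 2 of Theorem 3 holds for all templates. Without unateness, the residual formula depends on the values of the double variables, and our argument does not apply. We also do not know whether condition (a) of Theorem 2 can hold while (b) fails. Random $(2+p)$-SAT with $p$ just above $1/4$ is the natural test case.
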